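# Change Point Detection for High-dimensional Linear Models: Score CUSUM Tests Form a Complete Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qi, Zhang and Liu (2022) test for a sparse change in regression coefficients by fitting the pooled sample, scanning the CUSUM of the resulting scores, and combining several scores to adapt to the error tails. We show that nothing is lost by this architecture. For Gaussian designs, we give a polynomial-time reduction that extracts a score from an arbitrary change point test, used as a black box. When $\log n=o(\log p)$, the resulting score CUSUM test uses the same data and has vanishing size. Against a change larger by a factor $1+o(1)$, its average power is at least the power minus the size of the original test. This holds simultaneously for all smooth error laws, without moment conditions or sparsity of the coefficients. A second reduction turns the score into an estimator of the coefficients. We thereby obtain the sharp detection boundary over every bounded parameter set, for $p\gtrsim n$. For Gaussian errors and a change in one coefficient at time $nt$, it is $nt(1-t)\|\beta^{(1)}-\beta^{(2)}\|^2=2(\sigma^2+r^2)\log p$, where $r$ is the minimax estimation error over that set. The same formula relates polynomial-time tests to polynomial-time estimators.

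## 1 Introduction

Regressions with many covariates are often fitted to data collected over a long period, during which a few of the coefficients may change. Suppose that we observe independent, time-ordered pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with
$$Y_i=X_i^\top\beta_i+\epsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
The problem is to test
$$\mathbf H_0:\beta_1=\dots=\beta_n\quad\text{against}\quad \mathbf H_1:\ \beta_i=\beta^{(1)}\text{ for }i\le nt,\ \ \beta_i=\beta^{(2)}\ne\beta^{(1)}\text{ for }i>nt .$$
There are two nuisance parameters: the law of the errors, and the coefficients that do not change.

Liu et al. (2022) deal with both by ignoring the time order at first. They fit the pooled sample, attach a score to each observation, and only then compute CUSUM statistics of covariate times score. The quality of a score is measured by a signal-to-noise ratio, and several scores are combined. This leaves two questions. Can a test that uses the time order in a more elaborate way be more powerful? And must an efficient test estimate the unchanged coefficients at all? We answer both, with sharp constants.

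### 1.1 Contribution

Our first result is a complete class theorem (Theorem 3.3 and Corollary 3.4). Let $\Phi$ be any test. It might fit every segment separately, maximize a likelihood, or run a trained network. We construct a score CUSUM test that matches $\Phi$ at all distributions simultaneously. The construction uses only evaluations of $\Phi$, and polynomially many suffice. It applies to nonlinear and heteroscedastic regression as well.

Our second result is that efficient detection and estimation are the same problem (Theorem 3.5). A test that detects changes of a given size can be converted into an estimator of the whole coefficient vector with a corresponding accuracy, and conversely. This gives the exact detection boundary over an arbitrary parameter set (Corollary 3.6), including sets over which consistent estimation is impossible. Phase transitions and computational barriers for estimation therefore pass unchanged to change point testing.

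The idea is as follows. A test that must find one coordinate among $p$ contains a test for a single coordinate with size about $1/p$. Planting a signal raises this rejection probability from $1/p$ to nearly constant order. An entropy inequality and an integration by parts show that such a rise is possible only if the rejection region points along the true score of the errors. The barycenter of that region is the score we want.

### 1.2 Related literature

For sparse coefficients, Zhao et al. (2022) obtain the minimax rate of testing. Liu et al. (2022) treat heavy tails, with a sufficient signal condition whose constant is unspecified. Gao and Wang (2022) remove dense coefficients by projection when $p<n$. Cho et al. (2025) and Cho and Li (2025, 2026) avoid fitting altogether. Their noise level is then of order $\sigma+\|\Sigma^{1/2}\beta\|$, and the last of these papers allows heavy tails and permutation calibration. Sharp constants are known for sparse signal detection in regression (Ingster et al., 2010) and for mean changes (Xiang and Gao, 2024). For Ising models, Gangrade et al. (2020) show that detecting sparse changes can be as hard, in minimax order, as learning the model. These results concern particular procedures or parameter classes. We know of no earlier comparison with an arbitrary test in this problem.

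Classical adaptive inference (Bickel, 1982) requires a consistently estimable nuisance. The Fisher information of the errors plus Gaussian noise appears in high-dimensional M-estimation (Bean et al., 2013; Donoho and Montanari, 2016). Choosing a regression loss by score matching (Hyvärinen, 2005) is studied by Feng et al. (2024).

Our proofs borrow several devices:

- resampling of covariates (Candès et al., 2018);
- barycenter bounds for small sets (Talagrand, 1996; Bakry and Ledoux, 1996);
- the second-order Stein formula (Bellec and Zhang, 2021);
- stabilization by subsampling (Soloff et al., 2024);
- dimension reduction by smoothed gradients (De et al., 2021).

Section 2 describes the tests and the reduction. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\circ$ for the entrywise product. Put
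$$\Lambda=\sqrt{2\log p},\qquad c_n=\frac1{\log n\,\log p}.$$
Constants $C$ may change from line to line, and w.p.a.1 means with probability approaching one. Running times count real arithmetic operations, random draws and evaluations of elementary functions.

## 2 Methodology

### 2.1 The change point model

Let $P$ be the law of a pair $(X,Y^0)$, with conditional density $f(y\mid x)$ and score $\psi=-\partial_y\log f$. For $nt$ an integer, put
$$a_i(t)=\sqrt{(1-t)/t}\ \ (i\le nt),\qquad a_i(t)=-\sqrt{t/(1-t)}\ \ (i>nt).$$
We observe $X_i$ and
$$Y_i=Y_i^0+a_i(t)X_i^\top\delta,\qquad (X_i,Y_i^0)\ \text{i.i.d. from }P.\tag{2.1}$$
Model (1.1) is the case $Y^0=X^\top\beta+\epsilon$, with
$$\beta=t\beta^{(1)}+(1-t)\beta^{(2)},\qquad \delta=\sqrt{t(1-t)}\,(\beta^{(1)}-\beta^{(2)}).$$
Under $\mathbf H_0$ we also write $\psi$ for the vector with entries $\psi_i=\psi(X_i,Y_i)$.

A *pattern* is a pair $(t,d)$ with $d\in\mathbb R^k$ and $\theta:=|d_1|=\|d\|_\infty>0$. The power $\mathrm{Pow}(\Phi;P,t,d)$ is the rejection probability of $\Phi$ under (2.1) with $\delta=\sum_l d_le_{j_l}$, averaged over distinct, uniformly chosen positions $j_1,\dots,j_k$. The advantage is the power minus the size:
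$$\mathrm{Adv}(\Phi;P,t,d)=\mathrm{Pow}(\Phi;P,t,d)-\mathbb E_{P^n}\Phi .$$

### 2.2 Score CUSUM tests

A *score rule* $h$ is a possibly randomized map from the sample to $\mathbb R^n$, with $\|h\|\le1$ and $\|h\|_\infty\le c_n$, that ignores the time order. That is, permuting the observations permutes the entries of $h$, in law. The pooled least squares and quantile scores of Liu et al. (2022) are score rules once normalized and clipped.

For a finite family $\mathcal H$ of score rules, define
$$W_{ij}^h=\frac{X_{ij}h_i}{\max\{1,(\sum_{i'}X_{i'j}^2h_{i'}^2)^{1/2}\}},\qquad 
T=\max_{h\in\mathcal H}\ \max_{q_0/2\le t\le1-q_0/2}\ \max_{j\le p}\Big|\sum_{i=1}^na_i(t)W_{ij}^h\Big| ,$$
where $q_0$ is a fixed trimming constant. Let $T^1,\dots,T^B$, with $B=\lceil\log p\rceil$, be the values of $T$ after independent uniform permutations of the rows of the matrices $W^h$. The *score CUSUM test* is
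$$\Psi_{\mathcal H}=\mathbf 1\{T>\max_{b\le B}T^b\}.$$

Its power is governed by $\langle h,\psi\rangle/\sqrt n$. For a centered score $g(\epsilon_i)$, the population version of this quantity is $\mathbb Eg'/(\mathbb Eg^2)^{1/2}$. This is the ratio $SNR(\alpha,\tilde\tau)$ of Liu et al. (2022).

### 2.3 Extracting a score from an arbitrary test

Fix a test $\Phi$, a pattern $(t,d)$, an integer $M\le p$ and a smoothing scale $\nu>0$. The rows of the design are $N(0,\Sigma)$. In this subsection the observed design is held fixed, and all expectations are over simulated variables.

**Step 1: create irrelevant covariates.** Draw a uniform set $J$ of $M$ coordinates, and write $X_i=U_i+\Sigma_{\cdot J}\Sigma_{JJ}^{-1}X_{iJ}$. Keep $U_i$, and replace each $X_{iJ}$ by an independent $N(0,\Sigma_{JJ})$ vector. Call the new design $X'$, and call its columns in $J$ the vectors $V_j\in\mathbb R^n$.

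**Step 2: reduce to one covariate.** Draw distinct $j_1,\dots,j_k\in J$ and $l\in\{1,\dots,k\}$ uniformly. Draw i.i.d. labels $A_i$, equal to $\sqrt{(1-t)/t}$ with probability $t$ and to $-\sqrt{t/(1-t)}$ otherwise. Thus $\mathbb EA_i=0$ and $\mathbb EA_i^2=1$. Rows are always passed to $\Phi$ with the positive labels first, in uniformly random order within each label. Let $\omega$ collect $J$, the indices, the labels and this order.

With independent $\xi_1,\dots,\xi_k\sim N(0,I_n)$, define for $y,\xi\in\mathbb R^n$
$$Q_\omega(y,\xi)=\mathbb E\Big[\Phi\Big(X',\,y+\sum_{l'<l}d_{l'}A\circ V_{j_{l'}}+\sum_{l'>l}d_{l'}A\circ\xi_{l'}\Big)\,\Big|\,\omega,\ V_{j_l}=\xi\Big].$$
Let $\bar Q_\omega(y)$ be its mean over $\xi\sim N(0,I_n)$. With $\tau=1/(4k\log p)$ and $\chi(x)=\min\{1,(x-1)_+\}$, define the flag
$$g_\omega(y,\xi)=\frac1p+\frac12\,\chi\Big(\frac{Q_\omega(y,\xi)-\bar Q_\omega(y)}{\tau}\Big).$$

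**Step 3: average the barycenters.** Let $G,\xi\sim N(0,I_n)$ be independent, and put $\zeta=(d_l/\theta)A\circ\xi$. For $u\in[0,1]$, set
$$\mu(u,y)=\mathbb E\,g_\omega(y+\nu G+u\theta\zeta,\xi),\qquad m(u,y)=\mathbb E\big[\zeta\,g_\omega(y+\nu G+u\theta\zeta,\xi)\big],$$
$$z=\sqrt{2\log(1/\mu)},\qquad w(y)=\int_0^1\frac{m(u,y)}{\mu(u,y)\,z(u,y)}\,du .$$
Clip the entries of $w(Y)$ to $[-c_n,c_n]$, and call the result $h'$. The extracted score rule is $h^{t,d}=h'/\max\{1,\|h'\|\}$.

## 3 Theoretical results

### 3.1 Basic assumptions

Fix constants $L\ge1$ and $c_0,q_0\in(0,1/2)$.

**Assumption A (Design matrix).** $X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/L,L]$.

**Assumption B (Error distribution).** $f(y\mid x)$ is positive and twice continuously differentiable in $y$, and $|\partial_y\psi|\le L$.

**Assumption C (Parameter space).**

- (C.1) $p\ge n/L$ and $\log p\le n^{1/2-c_0}$.
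- (C.2) Every pattern has $t\in[q_0,1-q_0]$, $\|d\|^2\le Ln^{-1/2-c_0}$ and $k\le k_n$, where $\log k_n=o(\log p)$.
- (C.3) $p^{c_0}\le M\le p$ and $\nu^2=n^{-1/2-c_0/2}$.

Our reductions use $\Sigma$, and the competing test may use it too. Assumption B requires no moments. It covers normal, logistic and all Student errors, including Cauchy errors, and it allows the errors to depend on $X$. Condition (C.2) contains the critical scale $\theta^2\asymp n^{-1}\log p$. In this range the unordered sample carries no trace of the change.

Let $P_J$ be the law of $(X',Y^0)$, with $X'$ as in Step 1. Under $P_J$ the effect of the covariates in $J$ has been moved into the error. Define $\mathrm{Adv}_M(\Phi;P,t,d)$ as the advantage at $P_J$, with positions drawn from $J$, averaged over $J$. If $f$ is continuously differentiable in $x$, put $\mathcal I(P)=\mathbb E\|\nabla_x\log f\|^2$. In the linear model, $\mathcal I(P)\le L\|\beta\|^2$.

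### 3.2 Theoretical results of the score CUSUM tests

#### 3.2.1 Size

**Theorem 3.1.** If the observations are exchangeable, then $\mathbb P(\Psi_{\mathcal H}=1)\le1/(B+1)$ for every family $\mathcal H$.

This is the usual permutation argument. The rows of the matrices $W^h$ are jointly exchangeable, and hence so are $T,T^1,\dots,T^B$.

#### 3.2.2 Power

The next theorem says that every powerful test contains a good score.

**Theorem 3.2.** Suppose Assumptions A–C hold, and let $\eta>0$. Uniformly over tests $\Phi$, laws $P$ and patterns $(t,d)$, under $\mathbf H_0$,
$$\mathbb P\Big(\theta\,\langle h^{t,d},\psi\rangle\ge(1-\eta)\sqrt{2\log M}\Big)\ \ge\ \mathrm{Adv}_M(\Phi;P,t,d)-o(1).$$
The same holds for a randomized version of $h^{t,d}$ that uses $\mathrm{poly}(p)$ operations and evaluations of $\Phi$.

**Theorem 3.3.** Suppose Assumptions A–C hold. Let $\Pi$ be a set of $p^{o(1)}$ patterns, let $\mathcal H=\{h^{t,d}:(t,d)\in\Pi\}$, and let $\kappa=\sqrt{\log p/\log M}$. For every $\eta>0$, uniformly over $\Phi$, $P$ and $(t,d)\in\Pi$,
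$$\mathrm{Pow}\big(\Psi_{\mathcal H};P,t,(1+\eta)\kappa d\big)\ \ge\ \mathrm{Adv}_M(\Phi;P,t,d)-o(1).$$
Moreover, $|\mathrm{Adv}_M-\mathrm{Adv}|\le C\sqrt{nM\,\mathcal I(P)/p}$.

Taking $M=\lfloor p/n^{L+2}\rfloor$ gives the following.

**Corollary 3.4 (complete class).** Suppose in addition that $\log n=o(\log p)$. For every sequence of tests $\Phi$ there is a sequence of score CUSUM tests $\Psi$, with size tending to zero, such that for every $\eta>0$
$$\mathrm{Pow}\big(\Psi;P,t,(1+\eta)d\big)\ \ge\ \mathrm{Pow}(\Phi;P,t,d)-\mathbb E_{P^n}\Phi-o(1),$$
uniformly over $(t,d)\in\Pi$ and all $P$ with $\mathcal I(P)\le n^L$. If $\Phi$ runs in polynomial time, so does $\Psi$.

**Remark 3.1.** The test $\Psi$ does not depend on $P$, and it is not told where $\Phi$ works. The set $\Pi$ may contain polynomially many patterns in $n$, such as all change locations together with a fine grid of change sizes. If instead $p=n^a$ with $a>1$ and $\mathcal I(P)$ is bounded, take $M=\lfloor p/(n\log n)\rfloor$. The same conclusion then holds with the change inflated by a further factor $\sqrt{a/(a-1)}$.

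### 3.3 Theoretical results on detection and estimation

We return to the linear model. Fix an error law $F$ satisfying Assumption B. Put $F_r=F*N(0,r^2)$, and let $I(r)$ be its Fisher information. The function $I$ is continuous and strictly decreasing on $[0,\infty)$. For $F=N(0,\sigma^2)$ we have $1/I(r)=\sigma^2+r^2$.

A *linear sequence* is a sequence of laws $P_n$ under which $Y^0=X^\top\beta_n+\epsilon$, where $\|\beta_n\|=O(1)$, the error $\epsilon\sim F_{u_n}$ is independent of $X$, and $u_n\to0$. Fix locations $t_n\in[q_0,1-q_0]$ and a constant $\rho>0$. We consider changes in a single coefficient:
$$\delta=\theta_ne_j,\qquad \theta_n^2=2\rho\,\frac{\log p}{n}.\tag{3.1}$$
All estimators below are applied to samples without a change.

**Theorem 3.5.** Suppose Assumptions A–C hold, with $\log M/\log p\to1$.

(i) For every sequence of tests $\Phi$ and every $\eta>0$, there are estimators $\hat\beta$, based on $n+2\lceil n/\log n\rceil$ observations, with the following property. Along every linear sequence with $\mathrm{Adv}_M(\Phi;P_n,t_n,\theta_n)\to1$,
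$$I\big(\|\hat\beta-\beta_n\|_\Sigma\big)\ge 1/\rho-\eta\qquad\text{w.p.a.1.}$$

(ii) For every $c<1$ and every sequence of estimators $\hat\beta$ based on $\lfloor cn\rfloor$ observations, there is a score CUSUM test with the following property. Along every linear sequence with $\|\hat\beta-\beta_n\|_\Sigma\le r$ w.p.a.1, its power against (3.1) tends to one uniformly in $j$, provided $\rho I(r)>1$. The test does not depend on $F$, $r$, $\rho$ or $t_n$.

Both constructions preserve polynomial running time.

Now let $\Theta_n\subset\{\|\beta\|\le L\}$ be arbitrary nonempty sets. Let $\mathcal M$ consist of all linear sequences with $\mathrm{dist}(\beta_n,\Theta_n)\to0$. If $\log n=o(\log p)$, one may instead let $\mathcal M$ consist of those with $\beta_n\in\Theta_n$ and $u_n=0$. The minimax estimation error is
$$r(c)=\inf\big\{r:\ \text{some }\hat\beta\text{ based on }\lfloor cn\rfloor\text{ observations has }\|\hat\beta-\beta_n\|_\Sigma\le r\text{ w.p.a.1 throughout }\mathcal M\big\}.$$
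It is nonincreasing in $c$. Call a test *consistent* if both of its error probabilities for (3.1) tend to zero, along every sequence in $\mathcal M$ and every sequence of positions $j$.

**Corollary 3.6 (detection boundary for every parameter set).** Suppose Assumptions A, B and (C.1) hold.

- If $\rho\,I(r(1-))>1$, some score CUSUM test is consistent.
- If $\rho\,I(r(1+))<1$, no test is consistent.

Both statements remain true if tests and estimators are both required to run in polynomial time.

When $r(\cdot)$ is continuous at $1$, the boundary is therefore
$$nt(1-t)\,\|\beta^{(1)}-\beta^{(2)}\|^2\;I(r(1))=2\log p .$$

## 4 Examples

Write $\rho^*$ for the critical value of $\rho$.

**Sparse coefficients.** Let $\Theta_n$ consist of $s$-sparse vectors, with $s\log p=o(n)$. The vector $\Sigma^{-1}\hat u$, with $\hat u$ as in (B.5), has $\ell_\infty$ error $O_p(\sqrt{\log p/n})$. Keeping its $s$ largest entries shows that $r(\cdot)\equiv0$. Hence $\rho^*=1/I(0)$. No test can improve on the signal-to-noise ratio $\sqrt{I(0)}$.

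**Dense coefficients.** Let $\Sigma=I$, let $\Theta_n$ be the ball of radius $R$, and let $p/n\to\infty$. Draw $\beta$ uniformly from the sphere. Its component orthogonal to the observed covariates has norm $R-o_p(1)$ and, given the data, a uniform direction. Hence $r(\cdot)\equiv R$ and $\rho^*=1/I(R)$. Here no fitting of the coefficients can improve even the constant.

**An all-or-nothing transition.** Let $\Sigma=I$, $F=N(0,\sigma^2)$, $\log n=o(\log p)$ and $\Theta_n=\{Rs^{-1/2}\mathbf 1_S:|S|=s\}$, with $s\log p\asymp n$. Use the second definition of $\mathcal M$, and put $n^*=2s\log(p/s)/\log(1+R^2/\sigma^2)$.

Reeves et al. (2019) prove the following for each $\eta\in(0,1)$, when $R^2/\sigma^2$ exceeds a constant depending on $\eta$. Under the uniform prior on $\Theta_n$, the optimal mean squared error tends to $R^2$ if $n<(1-\eta)n^*$, and to $0$ if $n>(1+\eta)n^*$. By symmetry this prior is least favorable. Corollary 3.6 then gives
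$$\rho^*=\sigma^2+R^2\ \ \text{ if }n<(1-2\eta)n^*,\qquad \rho^*=\sigma^2\ \ \text{ if }n>(1+2\eta)n^*.$$

Moreover, any consistent polynomial-time test with $\rho<\sigma^2+R^2$ yields a polynomial-time estimator that beats the trivial one. Recovery is conjectured to be computationally hard well above $n^*$ (Gamarnik and Zadik, 2022). Wherever weak recovery is hard, so is efficient detection, although only one coefficient changes.

## 5 Summary

In the regime studied here, designing a change point test reduces to learning a score from the pooled sample. In the linear model, this reduces in turn to estimating the coefficients.

The results have limits. They use a Gaussian design with known covariance and smooth error densities, and they concern changes in $p^{o(1)}$ coordinates. Corollary 3.4 compares power averaged over the position of the change. For polynomial $p$, the pointwise comparison loses the constant in Remark 3.1, while Corollary 3.6 remains sharp. The reductions are polynomial but are not intended for practical use.

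## Appendix A. Useful lemmas

Assumptions A–C hold throughout, and $\|\delta\|^2\le Cn^{-1/2-c_0}$. In the *label model*, $Z_i=(X_i,Y_i^0+A_iX_i^\top\delta)$, with independent labels $A_i$ as in Section 2.3. *Sorting* puts the positive labels first, in random order within each label. Distances between laws are in total variation.

**Lemma A.1.** Given $X$, we have $\mathbb E\psi=0$ and $\mathbb Ee^{\lambda\psi}\le e^{L\lambda^2/2}$. Moreover:

(a) Adding independent centered Gaussian noise, with variances at most $v=o(1)$, to the responses moves $P^n$ by $O(\sqrt n\,v)$.

(b) The law of the unsorted label model is within $o(1)$ of $P^n$. The posterior mean $\bar A(Z)=\mathbb E[A\mid Z]$ satisfies $\mathbb E_P(\bar A-X^\top\delta\,\psi)^2\le C\|\delta\|^4$.

(c) The law of the sorted label model is within $o(1)$ of (2.1).

Parts (a) and (c) also hold for $P_J$.

**Lemma A.2.** If $S$ is a function of $(V_j)_{j\in J}$ with values in $[0,1]$, then $\sum_{j\in J}\mathrm{Var}\,\mathbb E[S\mid V_j]\le L/4$.

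**Lemma A.3.** Fix the design. Let $w:\mathbb R^n\to\mathbb R^n$ be smooth and bounded, with bounded first and second derivatives. Under $\mathbf H_0$,
$$\mathbb E\big(\langle w(Y),\psi\rangle-\mathrm{div}\,w(Y)\big)^2\le L\,\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2 .$$

**Lemma A.4.** Let $|\mathcal H|=p^{o(1)}$ and $\eta>0$. Uniformly over $h\in\mathcal H$, $j$, $t\in[q_0,1-q_0]$, $\delta$ and $P$, the rejection probability of $\Psi_{\mathcal H}$ under (2.1) is at least
$$P^n\Big(\Big|\sum_iW^h_{ij}\,X_i^\top\delta\,\psi_i\Big|\ge(1+\eta)\Lambda\Big)-o(1).$$

## Appendix B. Proof of main results

### B.1 Proof of Theorem 3.2

For $p\ge10$ we have $1/p\le\mu\le0.6$, so $1\le z\le\Lambda$. Also $\theta/\nu\to0$ and $n\nu^4\to0$.

**Step 1: the flag is rare at $u=0$.** Condition on $G$ and on all of $\omega$ except $j_l$. Then $j_l$ is uniform on $M-k+1$ values, and the argument of $\Phi$ in the definition of $Q_\omega$ does not involve it. Lemma A.2 and Chebyshev's inequality give, for every $y$,
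$$\mu(0,y)\le\frac1p+\frac{L}{8\tau^2(M-k+1)}\le\frac{Ck^2\log^2p}{M}.$$
Hence $z(0,y)\ge(1-o(1))\sqrt{2\log M}$.

**Step 2: the flag is frequent at $u=1$.** For $0\le l\le k$, put
$$v_l(y)=\mathbb E\,\Phi\Big(X',\,y+\nu G+\sum_{l'\le l}d_{l'}A\circ V_{j_{l'}}+\sum_{l'>l}d_{l'}A\circ\xi_{l'}\Big),$$
and let $D=v_k-v_0$.

Given $l$, the mean of $Q_\omega(y+\nu G+\theta\zeta,\xi)$ is $v_l(y)$. The mean of $\bar Q_\omega(y+\nu G+\theta\zeta)$ is $v_{l-1}(y)$, because there $\xi$ is independent of the design. Averaging over $l$, the difference has mean $D(y)/k$. Since $x\le2\tau+\chi(x/\tau)$ for $x\le1$, we obtain
$$\mu(1,y)\ge\tfrac12\big(D(y)/k-2\tau\big).$$
If $D(y)\ge1/\log p$, then $\mu(1,y)\ge\tau$, and so $z(1,y)=o(\Lambda)$.

Now average over the data. By Lemma A.1(a) and (c), $\mathbb Ev_k(Y)$ is within $o(1)$ of the power at $P_J$, averaged over $J$. By Lemma A.1(a), applied given the labels, $\mathbb Ev_0(Y)$ is within $o(1)$ of the averaged size. Since $D\le1$, we have $\mathbb P(D(Y)\ge1/\log p)\ge\mathbb ED(Y)-1/\log p$. Together with Step 1, this gives
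$$\mathbb P\Big(z(0,Y)-z(1,Y)\ge(1-o(1))\sqrt{2\log M}\Big)\ge\mathrm{Adv}_M-o(1).\tag{B.1}$$

**Step 3: bounds on barycenters.** Abbreviate $g=g_\omega(y+\nu G+u\theta\zeta,\xi)\in[0,1]$. Jensen's inequality under the density $g/\mu$ shows that, for any random variable $R$,
$$\mathbb E[Rg]/\mu\le z^2/2+\log\mathbb Ee^R.\tag{B.2}$$

Apply this to $R=z\langle v,G\rangle$ and $R=z\langle v,\zeta\rangle$ with $\|v\|=1$. Apply it also to $R=c\,\zeta^\top HG$ with $\|H\|_F=1$. In the last case $\mathbb Ee^R=\mathbb E\exp(c^2\|H^\top\zeta\|^2/2)\le2$ for a small constant $c$, because the labels are bounded.

Gaussian convolution makes $\mu$ and $m$ smooth with bounded derivatives, and $\nabla\mu=\mathbb E[Gg]/\nu$, $\nabla m=\mathbb E[\zeta G^\top g]/\nu$. Therefore
$$\|\nabla\mu\|\le\mu z/\nu,\qquad\|m\|\le C\mu z,\qquad\|\nabla m\|_F\le C\mu z^2/\nu .$$
Since $d(\mu z)/d\mu=z-1/z\in[0,z]$, we also have $\|\nabla(1/(\mu z))\|\le1/(\mu\nu)$. It follows that
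$$\|w\|\le C,\qquad\|\nabla w\|_F\le C\Lambda/\nu.\tag{B.3}$$

**Step 4: the divergence of $w$.** The parameter $u$ enters only through the shift $u\theta\zeta$ of $y$. Hence $\partial_u\mu=\theta\,\mathrm{div}\,m$. Also $\partial_uz=-\partial_u\mu/(\mu z)$. Thus
$$\theta\,\mathrm{div}\frac{m}{\mu z}=-\partial_uz+\theta\Big\langle m,\nabla\frac1{\mu z}\Big\rangle .$$
By Step 3, the last term is at most $C\theta\Lambda/\nu=o(\Lambda)$ in absolute value. Integrating over $u$ gives, for every $y$,
$$\theta\,\mathrm{div}\,w(y)=z(0,y)-z(1,y)+o(\Lambda).$$
Lemma A.3 and (B.3) now yield
$$\theta\langle w(Y),\psi\rangle=z(0,Y)-z(1,Y)+o_p(\Lambda).\tag{B.4}$$

**Step 5: normalization.** We have $\|w-h'\|_1\le\|w\|^2/c_n$, and $\|\psi\|_\infty=O_p(\sqrt{\log n})$ by Lemma A.1. Assumption C gives $\theta\sqrt{\log p}\le Cn^{-c_0}$. So clipping changes the left side of (B.4) by
$$O_p\big(\theta\log p\,\log^{3/2}n\big)=o_p(\Lambda).$$

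Next, $A_i^2$ is bounded with mean one. By Hoeffding's lemma, every $v$ with $\|v\|_\infty\le c_n$ satisfies
$$\log\mathbb Ee^{z\langle v,\zeta\rangle}\le\sum_i\log\mathbb Ee^{z^2v_i^2A_i^2/2}\le z^2\|v\|^2\big(\tfrac12+Cz^2c_n^2\big).$$
By (B.2), it follows that $\langle v,w\rangle\le\frac12+(\frac12+o(1))\|v\|^2$. Take $v=h'$, and use $\|h'\|^2\le\langle h',w\rangle$. This gives $\|h'\|\le1+o(1)$. The probability bound now follows from (B.1) and (B.4).

**Step 6: computation.** The quantities $Q_\omega$, $\bar Q_\omega$, $\mu$, $m$ and $w$ are nested expectations, of bounded depth, of variables with polynomially bounded moments. The maps between successive levels have polynomial Lipschitz constants, because $\mu\ge1/p$ and $1/\tau\le4p\log p$.

Monte Carlo averages with $\mathrm{poly}(p)$ draws therefore approximate $h^{t,d}$ in norm to any inverse polynomial accuracy, with inverse polynomial failure probability. The output is again a score rule. An error of $1/p$ changes $\theta\langle h,\psi\rangle$ by $o_p(1)$. ∎

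### B.2 Proof of Theorem 3.3

**Step 1: a random coordinate is typical.** Let $\mathbf D$ be either of the matrices $(X_{ij})$ and $(X_{ij}^2-1)$. Its rows $\mathbf D_i$ are i.i.d. and centered, with covariance $\Sigma$ or $2\Sigma\circ\Sigma$. For such a matrix, Vershynin (2012, Theorem 5.48) gives
$$\mathbb E\|\mathbf D\|^2\le C\Big(n\|\mathrm{Cov}(\mathbf D_1)\|+\log n\ \mathbb E\max_i\|\mathbf D_i\|^2\Big).$$
Inequality (C.1′) in the proof of Lemma A.2 shows that $\mathrm{Var}\|\mathbf D_i\|^2\le Cp$. So $\mathbb E\max_i\|\mathbf D_i\|^2\le Cp+C\sqrt{np}\le Cp$, and $\|\mathbf D\|^2=O_p(p\log n)$.

Work under $P^n$, with positions $j_1,\dots,j_k$ independent of the data. Given everything else, $j=j_1$ is uniform on at least $p/2$ indices. Hence any vector $v$ that does not depend on $j_1$ satisfies
$$(\mathbf D^\top v)_j=O_p\big(\sqrt{\log n}\,\|v\|\big).$$

**Step 2: the signal.** Let $h=h^{t,d}$, and write the inflated change as $\delta=\delta_je_j+\delta'$. Then
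$$\sum_iX_{ij}h_i\,X_i^\top\delta\,\psi_i=\delta_j\langle h,\psi\rangle+\delta_j\sum_i(X_{ij}^2-1)h_i\psi_i+\sum_iX_{ij}\,(X_i^\top\delta')h_i\psi_i .$$
By Step 1, the last two terms are $O_p(\|\delta\|\log^{3/2}n)=o_p(1)$. Likewise,
$$\sum_iX_{ij}^2h_i^2=\|h\|^2+O_p\big(c_n\sqrt{\log n}\big),$$
so the denominator in $W^h_{ij}$ is $1+o_p(1)$.

Since $|\delta_j|=(1+\eta)\kappa\theta$, Theorem 3.2 shows that $|\sum_iW_{ij}^hX_i^\top\delta\,\psi_i|\ge(1+\eta/2)\Lambda$ with probability at least $\mathrm{Adv}_M-o(1)$. Lemma A.4 gives the first claim.

**Step 3: comparison of $P_J$ with $P$.** Given $(U,Y^0)$, the density of $X_J$ with respect to $N(0,\Sigma_{JJ})$ is proportional to $f(Y^0\mid X)$. Its logarithmic gradient is $\Sigma_{JJ}^{-1}(\Sigma\nabla_x\log f)_J$. The Gaussian logarithmic Sobolev inequality gives
$$\mathrm{KL}(P\,\|\,P_J)\le C\,\mathbb E\|(\Sigma\nabla_x\log f)_J\|^2 .$$
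The average of the right side over $J$ is at most $CM\mathcal I(P)/p$.

Adding the change is a function of the sample, so it does not increase total variation. Uniform positions in a uniform $J$ are uniform in $\{1,\dots,p\}$. Pinsker's inequality gives the second claim. ∎

### B.3 Proof of Theorem 3.5

For $u^2\le1/(2L)$, the law $F_u$ satisfies Assumption B with constant $2L$. To see this, let $f_u$ be its density and $\psi$ the score of $F$. Then $(\log f_u)''$ equals the conditional variance of $\psi(\epsilon)$ minus the conditional mean of $\psi'(\epsilon)$, given $\epsilon+uG$. This conditional law is $(u^{-2}-L)$-strongly log-concave, so the variance is at most $L^2/(u^{-2}-L)\le L$.

From now on, $f$ and $\psi$ are the density and score of $F_{u_n}$, and $\beta=\beta_n$. Gaussian integration by parts gives $\mathbb E[X\tanh Y]=\Sigma\beta\,\mathbb E\,\mathrm{sech}^2Y$. The last expectation is bounded away from zero, because the laws of $Y$ are tight. We shall estimate $\Sigma\beta$ by
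$$\hat u=\sum_iX_i\tanh Y_i\Big/\sum_i\mathrm{sech}^2Y_i.\tag{B.5}$$

#### B.3.1 From a test to an estimator

For a bounded function $g(x,y)$, put $\mathcal R(g)=\mathbb E_P(2g\psi-g^2)$.

**Step 1: from in-sample scores to a function.** By Theorem 3.2, the exact rule $h=h^{t_n,\theta_n}$ has $\langle h,\psi\rangle\ge(1-o_p(1))\sqrt{n/\rho}$. Let $b_i$ be $\sqrt{n/\rho}\,h_i$ clipped to $[-K,K]$, and let $q_i=2b_i\psi_i-b_i^2$.

At most $n/(\rho K^2)$ entries are clipped, and $n^{-1}\sum_i\psi_i^4\le C$ w.p.a.1. By Hölder's inequality, clipping lowers $\bar q=n^{-1}\sum_iq_i$ by $O(K^{-1/2})$. For a large fixed $K$, we therefore have $\bar q\ge1/\rho-\eta$ w.p.a.1. The $q_i$ are bounded in $L^2$, so
$$\mathbb E(1/\rho-\eta-\bar q)_+\to0 .$$

Take $n'=n+\lceil n/\log n\rceil$ observations. Define $\hat g(x,y)$ as the average, over all $(n-1)$-subsets $S$, of $b_n$ evaluated at the sample $(Z_S,(x,y))$.

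Let $U_1$ be the average of $q_n$ over all ordered $n$-tuples of distinct observations. Let $U_2$ be the same average of $\mathbb E_nq_n$, where $\mathbb E_n$ integrates out the last argument. By concavity, $\mathcal R(\hat g)\ge U_2$. By equivariance, $U_1$ is an average of copies of $\bar q$, so $\mathbb E(1/\rho-\eta-U_1)_+\to0$.

It remains to compare $U_1$ with $U_2$. The Hoeffding decomposition of $q_n-\mathbb E_nq_n$ involves only index sets that contain $n$. There are $\binom{n-1}{a-1}$ components of degree $a$. By symmetry they have a common kernel, with squared norm $\sigma_a^2$, say. Averaging turns each of them into the same canonical U-statistic of order $a$ on $n'$ observations. Therefore
$$\mathbb E(U_1-U_2)^2\le\sum_a\frac{\binom{n-1}{a-1}^2\sigma_a^2}{\binom{n'}a}\le\mathbb Eq_n^2\ \max_a\frac an\Big(\frac n{n'}\Big)^a\le\frac{C\log n}{n}.$$
Hence $\mathcal R(\hat g)\ge1/\rho-2\eta$ w.p.a.1. By tightness, for a large fixed $K'$, the function $g=\hat g\,\mathbf 1\{|y|\le K'\}$ has $\mathcal R(g)\ge1/\rho-3\eta$ w.p.a.1.

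**Step 2: from a function to a subspace.** Whiten the covariates, so that $\Sigma=I$. We work in $L^2(N(0,I)\otimes dy)$, and constants may now depend on $K$ and $K'$. Put
$$g_1=g,\quad g_2=g^2,\quad k_1=-2f'(y-x^\top\beta),\quad k_2=-f(y-x^\top\beta).$$
Then $\mathcal R(g)=\sum_{a=1}^2\langle g_a,k_a\rangle$. We have $\sup f\le\mathbb E|\psi|$, $f'=-\psi f$ and $f''=(\psi^2-\psi')f$. So $\|g_a\|$, $\|k_a\|$ and $\|\nabla_xk_a\|$ are bounded.

Let $O_\gamma$ be the Ornstein–Uhlenbeck semigroup acting on $x$, at a small fixed time $\gamma$. Hermite expansion gives
$$\|k_a-O_\gamma k_a\|\le C\sqrt\gamma,\qquad \|\nabla_xO_\gamma g_a\|^2\le C/\gamma .$$
The matrix
$$\Gamma=\sum_{a=1}^2\iint(\nabla_xO_\gamma g_a)(\nabla_xO_\gamma g_a)^\top$$
thus has trace at most $C/\gamma$. Let $\mathcal V$ be the span of its eigenvectors with eigenvalue above $\gamma$. Then $\dim\mathcal V\le C/\gamma^2$, and $\mathcal V$ is determined by $g$ alone.

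Write $\beta=\beta_{\mathcal V}+rv$, where $\beta_{\mathcal V}\in\mathcal V$, $r\ge0$, and $v\perp\mathcal V$ is a unit vector. Let $E_v$ integrate out the coordinate $v^\top x$. The Poincaré inequality in the direction $v$ gives
$$\|(\mathrm{Id}-E_v)O_\gamma g_a\|^2\le v^\top\Gamma v\le\gamma .$$
The operators $O_\gamma$ and $E_v$ are self-adjoint and commute. Hence
$$|\langle g_a,(\mathrm{Id}-E_v)k_a\rangle|\le\|(\mathrm{Id}-E_v)O_\gamma g_a\|\,\|k_a\|+\|g_a\|\,\|k_a-O_\gamma k_a\|\le C\sqrt\gamma .$$

Let $\tilde f$ be the density of $F_{u_n}*N(0,r^2)$, evaluated at $y-x^\top\beta_{\mathcal V}$. Then
$$\sum_a\langle g_a,E_vk_a\rangle=\iint(-2g\tilde f'-g^2\tilde f)\le\int\frac{(\tilde f')^2}{\tilde f}\le I(r).$$
For small $\gamma$, we conclude that $I(r)\ge1/\rho-4\eta$ w.p.a.1.

**Step 3: estimation within the subspace.** Compute (B.5) from the remaining $\lceil n/\log n\rceil$ observations, and let $\hat\beta$ be its projection on $\mathcal V$. Since $\dim\mathcal V$ is bounded, $\|\hat\beta-\beta_{\mathcal V}\|=o_p(1)$. So $\|\hat\beta-\beta\|=r+o_p(1)$. Continuity of $I$ gives (i), after renaming $\eta$.

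For the running time, $\hat g$ can be evaluated to inverse polynomial accuracy by sampling subsets and using Step 6 of Appendix B.1. Also, $\nabla_xO_\gamma g_a(x,y)$ is a constant multiple of $\mathbb E[G\,g_a(e^{-\gamma}x+\sqrt{1-e^{-2\gamma}}\,G,y)]$, where $G\sim N(0,I_p)$. So $\mathrm{poly}(p)$ draws approximate $\Gamma$ within $\gamma/2$ in operator norm w.p.a.1. This affects only the constants in Step 2. ∎

#### B.3.2 From an estimator to a test

Split the sample at random into a fixed number of nearly equal folds, so that the complement of each fold has at least $cn$ observations. By Lemma A.4, it suffices to analyze the construction under $P^n$.

**Step 1: residuals.** For each fold, compute $\hat\beta$ and $\hat u$ from its complement, taken in random order. Let $\tilde\beta$ be the $\|\cdot\|_\Sigma$-projection of $\hat\beta$ on the convex set $\{b:\|\Sigma b-\hat u\|_\infty\le1/\log n\}$.

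This set contains $\beta$ w.p.a.1, since $\|\hat u-\Sigma\beta\|_\infty=O_p(\sqrt{\log p/n})$. Hence, w.p.a.1,
$$\|\tilde\beta-\beta\|_\Sigma\le r,\qquad\|\Sigma(\tilde\beta-\beta)\|_\infty\le2/\log n .$$
Given the complement, the residuals $R_i=Y_i-X_i^\top\tilde\beta$ on the fold are i.i.d. from $F_u$, with $u\le r+o(1)$. For each $j$, the residual $R_i$ is $O(1/\log n)X_{ij}$ plus a variable independent of $X_{ij}$.

**Step 2: choice of a score.** Enumerate the compactly supported $C^2$ cubic splines with rational knots and coefficients, starting with zero. Let $\mathcal G_n$ consist of those among the first $\log n$ whose $C^2$ norm is at most $\log\log n$. On each fold, choose $g\in\mathcal G_n$ to maximize the average of $2g'(R_i)-g(R_i)^2$. Put $b_i=g(R_i)$.

We use the variational formula $I(u)=\sup_{g\in C_c^1}\int(2g'-g^2)\,dF_u$ (Huber, 1981, Chapter 4). Each integral is continuous in $u$. By compactness, for every $\eta>0$, finitely many splines suffice to reach $I(r)-\eta$ for all $u\le r+o(1)$.

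Integration by parts and Step 1 give, uniformly over $j$ and $g\in\mathcal G_n$,
$$\mathbb E[X_j^2g(R)\psi]=\mathbb E[X_j^2g'(R)]=\mathbb Eg'(R)+o(1),\qquad\mathbb E[X_j^2g(R)^2]=\mathbb Eg(R)^2+o(1).$$
By Chebyshev's inequality, the corresponding sample averages converge uniformly over $\mathcal G_n$. Put $S=n^{-1}\sum_iX_{ij}^2b_i\psi_i$ and $N=\|b\|/\sqrt n$. We obtain
$$2S-N^2\ge I(r)-o_p(1),\qquad n^{-1}\sum_iX_{ij}^2b_i^2=N^2+o_p(1).$$

**Step 3: the signal.** By the Cauchy–Schwarz inequality, $S\le CN$ w.p.a.1, so $N$ is bounded away from zero. The first inequality above then gives $S/N\ge\sqrt{I(r)}-o_p(1)$.

Let $h=b/\|b\|$ if this vector is defined and has entries bounded by $c_n$. This happens w.p.a.1 by (C.1). Otherwise let $h=0$. This is a score rule, and
$$\sum_iW_{ij}^h\,\theta_nX_{ij}\psi_i=(1+o_p(1))\,\theta_n\sqrt n\,S/N\ge\big(\sqrt{\rho I(r)}-o_p(1)\big)\Lambda .$$
Lemma A.4 gives (ii). The projection is a convex quadratic program, and all other steps are clearly polynomial. ∎

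### B.4 Proof of Corollary 3.6

The first claim follows from Theorem 3.5(ii) and the continuity of $I$.

For the second, suppose that $\Phi$ is consistent, and take $M=\lfloor p/\log p\rfloor$. Let $(P_n)\in\mathcal M$. Then $(P_n)_J$ is a linear model with coefficients $\beta'$ and error law $F_{u'}$, where
$$\|\beta'-\beta_n\|_\Sigma^2=u'^2-u_n^2=\mathrm{Var}\,\mathbb E[X^\top\beta_n\mid X_J]\le L\|(\Sigma\beta_n)_J\|^2 .$$
The right side has mean $O(M/p)$ over $J$, so it is at most $\sqrt{M/p}$ w.p.a.1. Among the sets $J$ satisfying this bound, and the positions $j\in J$, choose the worst for each $n$. This defines a sequence in $\mathcal M$, so consistency implies $\mathrm{Adv}_M\to1$.

For the second definition of $\mathcal M$, take $M=\lfloor p/n^2\rfloor$ instead. Then $\mathrm{Adv}_M\to1$ by the last claim of Theorem 3.3.

If $\rho I(r(1+))<1$, choose $\eta$ with $1/\rho-\eta>I(r(1+))$, and apply Theorem 3.5(i). When $r(1+)=0$, its conclusion is impossible. Otherwise it gives a constant $r'<r(1+)$ such that $r(c)\le r'$ for all $c>1$, which is a contradiction. Both reductions preserve polynomial time, so the last assertion follows. ∎

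## Appendix C. Proofs of useful lemmas

**Proof of Lemma A.1.** Put $\ell_\lambda=f(Y-\lambda\mid X)/f(Y\mid X)$. Taylor's theorem gives $|\log\ell_\lambda-\lambda\psi|\le L\lambda^2/2$. Since $\mathbb E[\ell_\lambda\mid X]=1$, the exponential moment bound follows, and it forces $\mathbb E[\psi\mid X]=0$. Consequently, a shift by $\lambda$ has Kullback–Leibler divergence at most $L\lambda^2/2$. Using $|e^x-1-x|\le x^2e^{|x|}/2$, we also get
$$\mathbb E\big[(\ell_\lambda-1-\lambda\psi)^2\mid X\big]\le C\lambda^4e^{C\lambda^2}.$$

For (a), average over a centered Gaussian $\lambda$. The linear term vanishes, so the $\chi^2$ divergence per observation is $O(v^2)$. Tensorization and Pinsker's inequality give the claim.

For (b), take $\lambda=AX^\top\delta$ and average over $A$. Then
$$\mathbb E_A\ell_\lambda=1+R_0,\qquad\mathbb E_A[A\ell_\lambda]=X^\top\delta\,\psi+R_1,\qquad\mathbb E_P(R_0^2+R_1^2)\le C\|\delta\|^4 .$$
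The first claim follows because $n\|\delta\|^4\to0$. By Bayes' formula, $\bar A-X^\top\delta\,\psi=R_1-\bar AR_0$. Since $\bar A$ is bounded, the second claim follows.

For (c), let $N_+$ be the number of positive labels. Given $N_+$, the sorted model differs from (2.1) in $|N_+-nt|$ observations. Each contributes divergence at most $C\|\delta\|^2$. The expected total is $O(\sqrt n\|\delta\|^2)=o(1)$.

For $P_J$, keep the discarded $X_J$ as additional covariates, apply the same calculations, and then marginalize. ∎

**Proof of Lemma A.2.** Expand centered functions $\varphi_j(V_j)$ in the orthonormal Hermite basis, with coefficients $\hat\varphi_j(\alpha)$. Then
$$\mathrm{Cov}(\varphi_j,\varphi_{j'})=\sum_{\alpha\ne0}\Sigma_{jj'}^{|\alpha|}\hat\varphi_j(\alpha)\hat\varphi_{j'}(\alpha).$$
By Schur's inequality, every entrywise power of $\Sigma$ has norm at most $L$. Hence
$$\mathrm{Var}\sum_j\varphi_j\le L\sum_j\mathrm{Var}\,\varphi_j.\tag{C.1$'$}$$
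Take $\varphi_j=\mathbb E[S\mid V_j]-\mathbb ES$. Then
$$\sum_j\mathrm{Var}\,\varphi_j=\mathrm{Cov}\Big(S,\sum_j\varphi_j\Big)\le\frac12\Big(L\sum_j\mathrm{Var}\,\varphi_j\Big)^{1/2},$$
which gives the claim. ∎

**Proof of Lemma A.3.** Put $\mathcal Dw=\langle w,\psi\rangle-\mathrm{div}\,w$. Integration by parts gives $\mathbb E[\varphi\,\mathcal Dw]=\mathbb E\langle w,\nabla\varphi\rangle$. Also $\partial_i\mathcal Dw=(\partial_y\psi)_iw_i+\mathcal D(\partial_iw)$. Applying the first identity twice yields
$$\mathbb E(\mathcal Dw)^2=\mathbb E\sum_i(\partial_y\psi)_iw_i^2+\mathbb E\sum_{i,i'}\partial_iw_{i'}\,\partial_{i'}w_i .$$
All terms are integrable by Lemma A.1. Assumption B and the Cauchy–Schwarz inequality finish the proof. ∎

**Proof of Lemma A.4.**

*Step 1: the critical value.* W.p.a.1 we have $\max_{i,j}|X_{ij}|\le3\sqrt{\log p}$. On this event, each centered column $v$ of each $W^h$ has $\|v\|\le1$ and $\Lambda\|v\|_\infty=o(1)$. Let $S_l$ be the sum of $v$ over the first $l$ indices of a uniform permutation.

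We use the coupling of Hájek (1960). Let $N\sim\mathrm{Bin}(n,t)$ be independent of the permutation, where $l=nt$. The first $N$ indices form a Bernoulli($t$) subset. Given the set of the first $l$ indices, the mean of $S_N$ is
$$\Big(1-\mathbb E\Big[\frac{(N-l)_+}{n-l}+\frac{(l-N)_+}{l}\Big]\Big)S_l=\big(1-O(n^{-1/2})\big)S_l .$$
Jensen's inequality and independence therefore give, for $|\lambda|=O(\Lambda)$,
$$\mathbb Ee^{\lambda S_l}\le\exp\big\{(1+o(1))\lambda^2t(1-t)/2\big\}.$$

The permuted statistic is $S_l/\sqrt{t(1-t)}$, and $S_l/(n-l)$ is a martingale in $l$. Divide the range of $t$ into $\lceil\log p\rceil$ equal blocks. Within a block, the normalizing factors vary by a factor $1+o(1)$.

By Doob's inequality, the maximal absolute statistic on a block exceeds $(1+\eta/2)\Lambda$ with probability at most $p^{-(1+\eta/2)^2+o(1)}$. A union bound over blocks, columns, rules and permutations shows that $\max_bT^b\le(1+\eta/2)\Lambda$ w.p.a.1.

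*Step 2: the observed statistic.* By Lemma A.1(c), we may use the sorted label model. Since $h$ ignores the order, we may compute it before sorting. Let $\bar W$ be the mean of column $j$ of $W^h$. The split at $N_+$ lies in the scanned range w.p.a.1, and the CUSUM there is
$$(1+o_p(1))\sum_iA_i(W_{ij}^h-\bar W).$$

Given the unsorted sample and the randomization of $h$, the labels are independent and bounded. So this sum equals $\sum_i\bar A(Z_i)(W_{ij}^h-\bar W)+O_p(1)$.

The last sum depends only on the unsorted sample and that randomization. By Lemma A.1(b), we may evaluate it under $P^n$, where it equals
$$\sum_iW_{ij}^hX_i^\top\delta\,\psi_i-\bar W\sum_iX_i^\top\delta\,\psi_i+O_p(\sqrt n\|\delta\|^2).$$
Since $|\bar W|\le n^{-1/2}$, the last two terms are $o_p(1)$. Comparison with Step 1 proves the lemma. ∎

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

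Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.* 110.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

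De, A., Mossel, E. and Neeman, J. (2021). Robust testing of low dimensional functions. *Proc. STOC*.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

Gangrade, A., Nazer, B. and Saligrama, V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hung. Acad. Sci.* 5.

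Huber, P. J. (1981). *Robust Statistics*. Wiley.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Liu, B., Qi, Z., Zhang, X. and Liu, Y. (2022). Change point detection for high-dimensional linear models: a general tail-adaptive approach. arXiv:2207.11532.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

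Xiang, D. and Gao, C. (2024). Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704.

Zhao, Z., Luo, X., Liu, Z. and Wang, D. (2022). Optimal change-point testing for high-dimensional linear models with temporal dependence. arXiv:2205.03880.
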